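# The Treewidth Threshold for Testing Structured Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**

An examiner with a limited budget of questions must decide whether a student knows a given fraction of a set of interdependent topics. Munie and Shoham proved that, when the dependencies form an arbitrary Bayesian network, it is NP-hard to beat the factor 2 obtained by asking nothing. We determine how much structure this hardness needs. It holds already on binary networks with $n$ nodes and treewidth at most $\log_2\log_2 n$. This bound is tight, including its leading constant, unless NP has randomized subexponential algorithms: we give an approximation scheme that takes time $2^{n^{o(1)}}$ at treewidth $(1-\Omega(1))\log_2\log_2 n$, and quasi-polynomial time at constant treewidth. Oral exams behave differently. For them, beating the factor 2 is PSPACE-hard even at constant treewidth.

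## 1. Introduction

A professor preparing a qualifying exam has many more questions than there is time to ask. Munie and Shoham (2008) modeled her problem with a Bayesian network of topics and questions. Their main result (their Theorem 4) says that, unless P = NP, no efficient way of choosing questions has an approximation ratio better than 2. Deciding from the prior alone already achieves that ratio.

The networks in their proof contain an entire set cover instance and have treewidth $n^{\Omega(1)}$. A syllabus is more likely to resemble a tree, with fields dividing into subfields and few dependencies across each division. It is therefore natural to ask how close to a tree the network must be before good exams can be found. We answer this question for both written and oral exams.

Section 2 fixes the model and Section 3 discusses earlier work. In Section 4 we treat written exams. We prove that, at treewidth $\log\log n$, it is NP-hard to tell whether the best exam is almost always right or barely better than a coin toss (Theorem 4). We then give an approximation scheme, for arbitrary costs and thresholds, which shows that $\log\log n$ cannot be lowered by any constant factor unless NP has randomized subexponential algorithms (Theorem 5 and Corollary 6). In Section 5 we prove that for oral exams the same gap is PSPACE-hard at constant treewidth (Theorem 8).

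## 2. The Basic Model

We use the model of (Munie and Shoham 2008). An instance consists of:

- binary knowledge nodes $\mathcal U$ and binary question nodes $\mathcal S$, $n$ nodes in all;
- a Bayesian network on these nodes, with explicit rational tables, in which question nodes have no children;
- a positive cost for each question, and a budget $b$;
- a threshold $\theta$.

Let $C$ be the number of knowledge nodes equal to 1, and let $H$ indicate the event $C\ge\theta|\mathcal U|$. The examiner has utility 1 if her decision equals $H$, and 0 otherwise.

In the *parallel* mechanism (a written exam) she chooses a set $A$ of questions of cost at most $b$. We write $EU(A)$ for her expected utility under the best decision rule. In the *sequential* mechanism (an oral exam) each question may depend on earlier answers, and the budget must hold on every run. The two optima, $OPT_{par}$ and $OPT_{seq}$, lie in $[\frac12,1]$.

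The *advantage* of a guess is $2P(\text{correct})-1$. The *bias* of a bit $Y$ is $E[(-1)^Y]$. Logarithms are to base 2.

*Treewidth* means the treewidth of the moral graph, question nodes included. We bound it by *layouts*. A layout places each node at a vertex, or *site*, of a tree. The *wire* of a node is the smallest subtree containing its own site and the sites of its children. The *load* is the largest number of wires meeting one site. The nodes whose wires meet a site form a bag of a tree decomposition, so the treewidth is less than the load.

All our layout trees have degree bounded by an absolute constant. A variable with $d$ values stands for $\lceil\log d\rceil$ binary nodes at one site, generated by the chain rule.

## 3. Related Work

Three lines of work are relevant: hardness results for choosing observations, algorithms for tree-like networks, and the sources of our techniques.

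The closest hardness result is the theorem of Munie and Shoham described above. We keep their device of copying one bit many times so that it decides the threshold. Krause and Guestrin (2009) prove that, on discrete polytrees with general local rewards, exact subset selection is $\mathrm{NP^{PP}}$-complete and exact conditional planning is $\mathrm{NP^{PP}}$-hard. They also show that evaluating such rewards is hard, even up to a multiplicative factor. These results do not give a constant gap for our objective, which lies in $[\frac12,1]$ and can be estimated by simulation. Partially observable planning is PSPACE-hard when actions change the state and the number of states grows with the input (Papadimitriou and Tsitsiklis 1987). In Theorem 8 questions change nothing, and each bag has a constant number of states. We know of no earlier constant-factor hardness for either mechanism on binary networks of treewidth $o(\log n)$.

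On the algorithmic side, there are approximation schemes for certain rewards on Boolean and Gaussian trees (Radovilsky and Shimony 2008), for Gaussian fields of bounded treewidth (Mahalanabis and Štefankovič 2012), and for influence diagrams of bounded treewidth and cardinality (Mauá, de Campos, and Zaffalon 2012). Our scheme, like these, keeps a few representative partial solutions for each subtree. In our problem the decision depends on all the answers and the utility on all the topics, so different representatives are needed.

Several of our tools are borrowed.

- Sharing a secret along a formula is due to Benaloh and Leichter (1988). Hirahara (2022) used secret sharing to prove NP-hardness of learning.
- Lemma 3 is known (Valiant 1984; Damgård, Kilian, and Salvail 1999; Holenstein and Schoenebeck 2011). We include a proof by channel polarization (Arıkan and Telatar 2009). Sahai and Vadhan (2003) amplify statistical distance with the same two operations.
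- Comparing squared bias with an erasure process is the idea behind information-percolation bounds (Abbe and Boix-Adserà 2020).
- Testing equality by the sign of a low-rank matrix comes from unbounded-error communication (Paturi and Simon 1986).
- Our algorithm uses Fourier sampling (Bruck and Smolensky 1992) and moment matching in the spirit of (Daskalakis and Papadimitriou 2015).

## 4. Analyzing Written Exams

Our reduction first builds a narrow gadget in which satisfiability changes the information about one bit by an inverse-polynomial amount. It then amplifies this difference along a tree of gadgets, and finally stops the examiner from moving her budget between gadgets. The last two steps add only a constant to the treewidth. They also serve for oral exams, so we present them first.

### Enforcing Choices

It is convenient to design instances in which the examiner takes one option from each of many menus.

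**Definition 1.** *A* menu system *is a network with a layout, a uniformly distributed node $Y$ called the* secret*, and a list of* menus*. A menu has at most six* options*. Each option has a* message *consisting of $r$ nodes, where $r$ is an absolute constant. The messages of a menu lie at one site, and each site holds at most two menus.*

*An examiner opens options, in parallel or sequentially, sees their messages, and guesses $Y$. She* doubles *a menu if she opens more than one of its options. She is $k$*-lax *if she never doubles more than $k$ menus.*

A single budget on binary questions can enforce this discipline.

**Lemma 2.** *Fix $\theta\in(0,1)$. From a menu system of load $\Lambda$ and an integer $k\ge1$ given in unary, one can construct in polynomial time an instance with unit costs and treewidth at most $\Lambda+O(1)$ such that, under either mechanism:*

*(a) If a $0$-lax examiner guesses $Y$ with error probability $e$, then $OPT\ge1-e-2^{-k}$.*

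*(b) The advantage of any exam is at most $2^{-k}$ plus the advantage of some $k$-lax examiner. For a written exam, the options she opens can be read off from the exam in polynomial time.*

*Proof.* Let there be $G$ menus, and let $\ell=O(k+\log G)$ be odd with $Gr\exp(-\ell/288)\le2^{-k}$. Give each menu $g$ a fresh uniform key $K_g$. For each option of $g$, create $\ell$ *copies* of each message bit, each flipped by an independent noise bit of bias $1/12$. Create also a *check*, equal to the XOR of $K_g$ and these $r\ell$ copies.

All nodes so far are knowledge nodes. Each copy and each check gets a question node equal to it, so every option owns $r\ell+1$ questions. Set $b=G(r\ell+1)$.

Compute the bit $H'=Y\oplus\bigoplus_gK_g$. If there are now $n_0$ knowledge nodes, add $F=O(n_0)$ more, all equal to $H'$, where $n_0<\theta(n_0+F)\le F$. Then $H=H'$.

For the layout, attach a new path for each option at the site of its menu. The copies and their running XOR lie along this path, and only the wires of the message and the key extend onto it. Accumulate the XOR of the keys along the original tree, and put the last $F$ nodes on one more path. The load grows by $O(1)$.

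(a) Follow the examiner, asking all the questions of each option she opens and decoding each message bit by majority. For a menu she leaves unopened, ask all the questions of any one option. The XOR of the answers of an option is exactly its key, so her guess of $Y$ gives a guess of $H$. By Hoeffding's inequality, some decoding fails with probability at most $2^{-k}$.

(b) We may assume the exam is deterministic. Fix a complete transcript. Let $D_g$ be the least number of unasked questions in an option of $g$, and let $D=\sum_gD_g$.

Condition on the transcript and on all nodes of the original menu system. The transcript is an intersection of events that each concern one menu, so the keys remain independent. Suppose $D_g\ge1$. Each asked check of $g$ equals, up to a known bit, $K_g$ plus the noise bits of the unasked copies of its option. The checks are thus at most six independent noisy observations of $K_g$, with noise biases $\beta_o\le12^{-D_g}$. By Bayes' rule and the subadditivity of $\tanh$ on $[0,\infty)$, the posterior bias of $K_g$ has absolute value at most
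$$\tanh\Big(\sum_o\operatorname{artanh}\beta_o\Big)\le\sum_o\beta_o\le 6\cdot12^{-D_g}\le2^{-D_g}.$$
The bound $2^{-D_g}$ is trivial when $D_g=0$. Hence the conditional bias of $H$ is at most $2^{-D}$ in absolute value.

Choose in each menu an option attaining $D_g$. These options account for $b-D$ asked questions, so at most $D$ questions are asked elsewhere. Call a transcript *wasteful* if it touches two or more options in each of more than $k$ menus. Then $D>k$, so wasteful transcripts contribute at most $2^{-k}$ to the advantage.

An examiner of the menu system can simulate the exam. She draws the keys and the noise herself, and opens an option when the exam first touches it. If the next question would make the transcript wasteful, she stops and tosses a coin. Otherwise she outputs the exam's decision plus $\bigoplus_gK_g$. She is $k$-lax, and her advantage equals the contribution of the other transcripts. For a written exam she opens exactly the touched options, or nothing if the exam is wasteful. □

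### Amplifying a Gap

Our formulas are read-once, with AND and OR gates of fan-in two. We identify a formula $f$ with its multilinear extension, and write $f(p)$ when every input equals $p$.

**Lemma 3.** *Given rationals $0\le p_0<p_1\le1$ and $k\ge1$, one can construct a formula $f$ with $f(p_0)\le1/16$ and $f(p_1)\ge1-16^{-k}$, in time polynomial in $k$, $1/(p_1-p_0)$ and the input length.*

*Proof.* For $s\in\{\wedge,\vee\}^t$, build $f_s$ from a single variable by joining, for each letter in turn, two disjoint copies of the current formula with that connective. For uniform $s$, the value $f_s(p)$ arises from $p$ by $t$ steps $x\mapsto x^2$ or $x\mapsto2x-x^2$. Its mean is therefore $p$. By Cauchy–Schwarz, each step multiplies $\sqrt{x(1-x)}$ on average by
$$\tfrac12\Big(\sqrt{x(1+x)}+\sqrt{(1-x)(2-x)}\Big)\le\tfrac{\sqrt3}{2}.$$
With $\mu(x)=\min(x,1-x)$, this gives $E[\mu(f_s(p))]\le(\sqrt3/2)^t$.

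Let $\eta=1/(16k)$. For all $x\in[0,1]$,
$$\mathbf 1[x>\eta]-\mu(x)/\eta\ \le\ x\ \le\ \mathbf 1[x\ge1-\eta]+\mu(x)/\eta .$$
Taking expectations,
$$P\big(f_s(p_1)\ge1-\eta\big)-P\big(f_s(p_0)>\eta\big)\ge p_1-p_0-2(\sqrt3/2)^t/\eta .$$
The right side is positive for some $t=O(1+\log(k/(p_1-p_0)))$. So some $s$ has $f_s(p_0)\le\eta$ and $f_s(p_1)\ge1-\eta$. Find it by trying all $2^t$ words in exact arithmetic, and let $f$ be the OR of $k$ disjoint copies of $f_s$. □

Let $f^*$ be the AND of $2k$ disjoint copies of $f$, which we call *blocks*. Then
$$f^*(p_1)\ge1-2k\cdot16^{-k}\ge1-2^{-k}.\tag{1}$$

Given a menu system, the *gadget*, we form its *amplified system* as follows. Put a uniform secret $Y$ at the root of $f^*$. An OR gate passes its bit to both inputs. An AND gate passes down two uniform bits whose XOR is its own bit. The bit reaching a leaf, its *share*, becomes the secret of a separate copy of the gadget.

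By induction on the formula, the shares at a set of leaves determine $Y$ if the set satisfies $f^*$, and are independent of $Y$ otherwise. Attaching the gadgets' layouts to the tree of $f^*$ increases the load by $O(1)$.

### Approximation

A narrow gadget cannot connect each clause to its variables. Instead it compares one random literal with one random position in a clause, without ever storing either index.

Let $\varphi$ be a 3CNF with $N\ge2$ variables and $m$ clauses. Number the literals $0,\dots,2N-1$. An *occurrence* $j$ is one of the $3m$ positions in the clauses, and $\lambda(j)$ is the literal in that position. Give every literal $i$ a *pad* $P_i$ and every occurrence $j$ a pad $Q_j$, all independent uniform bits.

A *probe* is a triple $(Z,I,J)$, independent of the pads, in which $I$ is a literal, $J$ is an occurrence, and
$$P(Z=z,\,I=i,\,J=j)=\alpha_z(i)\,\gamma_z(j)/W.\tag{2}$$
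Here $\alpha$ and $\gamma$ are nonnegative integers and $W$ is the normalizing constant.

We lay a probe out on a path with one site for each variable, then one for each clause, and then an end site. The wire of $Z$ runs along the whole path. At a variable's site, a *flag* tells which of its two literals is $I$, if either. The parents of the flag are $Z$ and a running bit that records whether $I$ has appeared earlier. Its table is read off from the law of $I$ given $Z$. Flags at the clause sites describe $J$ in the same way. This generates (2), because $I$ and $J$ are independent given $Z$.

One more running bit accumulates the flagged pads and delivers $P_I\oplus Q_J$ to the end site. If $Z$ has $d$ values, the load is $\log d+O(1)$.

**Theorem 4.** *For every $\theta\in(0,1)$ there is $\delta>0$ such that, on instances with unit costs and treewidth at most $\log\log n$, it is NP-hard to distinguish*
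$$OPT_{par}\ge1-2^{-n^\delta}\qquad\text{from}\qquad OPT_{par}\le\tfrac12+2^{-n^\delta}.$$
*Unless P = NP, no polynomial-time algorithm chooses a set of questions within a factor $2-2^{-n^\delta}$ of optimal on these instances.*

*Proof.* We reduce from 3SAT.

*The gadget.* Write literals with $L=\lceil\log2N\rceil$ bits, and let $R=2Nm$. The variable $Z$ takes the value $*$ or a value $(t,v)\in\{1,\dots,L\}\times\{0,1\}$. Set $\alpha_*=\gamma_*=1$ and
$$\alpha_{(t,v)}(i)=R\cdot\mathbf 1[\text{bit $t$ of $i$ is }v],\qquad\gamma_{(t,v)}(j)=\mathbf 1[\text{bit $t$ of $\lambda(j)$ is not }v].$$
If $\Delta_{ij}$ is the Hamming distance between $i$ and $\lambda(j)$, then
$$P(I=i,J=j)=\frac{1+R\Delta_{ij}}W,\qquad P(Z=*\mid I=i,J=j)=\frac1{1+R\Delta_{ij}},$$
and $W\le6Nm(1+RL)$.

Let $y$ be the gadget's secret. At the end site place a node $X$ that equals $y\oplus P_I\oplus Q_J$ if $Z=*$, and is a fresh uniform bit otherwise.

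Each variable has a menu whose options are its two literals. Each clause has a menu whose options are its three occurrences. The message of an option is its pad together with the flag at its site. A last menu has a single option, with message $X$. The load is $\log\log N+O(1)$.

*One copy.* For a fixed set of observations of a uniform bit, let $\beta$ be the posterior bias of the bit, a random variable, and let $\rho=E[\beta^2]$. Call the observations *symmetric* if $\beta$ and $-\beta$ have the same law.

Opening one option per menu selects a set $\mathcal I$ of $N$ literals, which is a truth assignment, and a set $\mathcal J$ of $m$ occurrences. The examiner sees $I$, $J$, $X$ and the selected pads. If $I\notin\mathcal I$ or $J\notin\mathcal J$, an unseen pad hides $y$ and $\beta=0$. Otherwise $\beta=\pm1/(1+R\Delta_{IJ})$, with a uniform sign. The observations are therefore symmetric, and
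$$\rho=\frac1W\sum_{i\in\mathcal I,\ j\in\mathcal J}\frac1{1+R\Delta_{ij}}\le\frac{\big|\{j\in\mathcal J:\lambda(j)\in\mathcal I\}\big|+\frac12}{W}.$$

Put $p_0=(m-\frac12)/W$ and $p_1=m/W$. If $\mathcal I$ does not satisfy $\varphi$, then $\rho\le p_0$. If $\mathcal I$ satisfies $\varphi$ and $\mathcal J$ picks a true literal in every clause, then with probability $p_1$ we have $J\in\mathcal J$ and $I=\lambda(J)$. In that event the examiner knows that $Z=*$, and she learns $y$ exactly.

*The instance.* Let $k=(N+m)^a$, for a constant $a\ge2$ chosen below. Form the amplified system using Lemma 3, and apply Lemma 2. This takes polynomial time, since $p_1-p_0=1/(2W)$.

The treewidth is at most $\log\log N+O(1)$, with a constant independent of $a$. Since $n\ge k$, we have $\log\log n\ge\log\log N+\log a$. A large enough $a$ therefore makes the treewidth at most $\log\log n$. Also $n\le k^{O(1)}$, so we can fix $\delta>0$ with $n^\delta\le k-3$.

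*Satisfiable formulas.* Use a satisfying choice in every copy. The shares are learned independently, each with probability $p_1$. By (1) and Lemma 2(a), $OPT_{par}\ge1-2^{1-k}$.

*Unsatisfiable formulas.* We follow $\rho$ up the formula. Consider a gate whose inputs have posterior biases $\beta_1,\beta_2$, given the observations below them.

At an AND gate the two sides are independent and $\beta=\beta_1\beta_2$. Hence $\rho=\rho_1\rho_2$.

At an OR gate the two sides are independent given the gate's bit. The joint law of their observations has density $1+\beta_1\beta_2$ with respect to the product of its marginals, and $\beta=(\beta_1+\beta_2)/(1+\beta_1\beta_2)$. Write $E_\otimes$ for expectation under that product. If both sides are symmetric, then
$$1-\rho=E_\otimes\frac{(1-\beta_1^2)(1-\beta_2^2)}{1+\beta_1\beta_2}\ge E_\otimes\big[(1-\beta_1^2)(1-\beta_2^2)(1-\beta_1\beta_2)\big]=(1-\rho_1)(1-\rho_2),$$
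where $0/0$ is read as 0.

Both gates preserve symmetry. So if every copy in a block is symmetric with $\rho\le p_0$, the block has $\rho\le f(p_0)\le1/16$.

Now take a $k$-lax parallel examiner. Let her also open the first option of every unopened menu, which can only help her. At least $k$ of the $2k$ blocks contain no doubled menu. Suppose that none of the assignments $\mathcal I$ selected in those blocks satisfies $\varphi$. Since $\rho\le1$ for the other blocks, the root has $\rho\le16^{-k}$, and her advantage is at most $E|\beta|\le\sqrt\rho\le4^{-k}$. By Lemma 2(b), an unsatisfiable $\varphi$ gives $OPT_{par}\le\frac12+2^{-k}$. This proves the first claim.

The same argument shows that any feasible $A$ with $EU(A)>\frac12+2^{-k}$ selects a satisfying assignment in some copy, and we can find it by inspection. When $\varphi$ is satisfiable, an algorithm with ratio $2-2^{-n^\delta}\le2-2^{3-k}$ must return such a set, because
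$$(2-2^{3-k})\big(\tfrac12+2^{-k}\big)<1-2^{1-k}.$$
This proves the second claim. □

### An Approximation Scheme

Slightly below the treewidth of Theorem 4, the problem can be approximated arbitrarily well. The difficulty is that a subtree influences the decision through a whole distribution of posteriors, and also through its share of the count $C$. We show that a short list of moments captures both.

**Theorem 5.** *Fix $\epsilon>0$. There is a randomized algorithm that, given an instance with any costs and threshold, $n\ge4$ nodes, treewidth $w$ and encoding length $s$, returns with probability at least $2/3$ a feasible set $A$ with $EU(A)\ge OPT_{par}-\epsilon$. It runs in time*
$$s^{O(1)}\exp\big((\log n)^{O(2^w)}\big),$$
*where the implied constants may depend on $\epsilon$.*

*Proof.* Assume $\epsilon\le1$. We obtain error $7\epsilon$, which suffices after rescaling. Assume also $w\le\log n$, since otherwise exhaustive search meets the time bound.

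*A smooth objective.* The function $g(c)=\mathbf 1[c\ge\theta|\mathcal U|]$ on $\{0,\dots,n\}$ is the indicator of an interval in $\mathbb Z_{n+1}$. Summing a geometric series gives $|\hat g(j)|\le1/(2\min(j,n+1-j))$ for $j\ne0$. Hence $S=\sum_j|\hat g(j)|=O(\log n)$, and $g/S$ is a convex combination of functions $\cos(\omega c+\phi)$.

Sample $q=O(\log^3n)$ of these functions according to their weights, and let $h$ be $S$ times their average. By Hoeffding's inequality and a union bound, with probability at least $0.9$ we have $|h-g|\le\epsilon$ on $\{0,\dots,n\}$. Assume this holds. The addition formula gives
$$h(c+c')=\sum_{j=1}^{2q}u_j(c)v_j(c'),\qquad|u_j|\le1,\qquad\sum_j|v_j|\le2S.$$

Fix a rational polynomial $\psi$ within $\epsilon$ of $\max(x,1-x)$ on $[-2,2]$. Its degree $\kappa$ and its Lipschitz constant $\kappa'$ on that interval depend only on $\epsilon$. Define
$$V(A)=E\big[\psi\big(E[h(C)\mid\text{answers to }A]\big)\big].$$
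Then $|V(A)-EU(A)|\le2\epsilon$ for every $A$.

*Splitting at a bag.* Compute a rooted binary tree decomposition of width $w$ with $n'=O(n)$ bags, in time $2^{O(w^3)}n$ (Bodlaender 1996). Assign each node to one bag containing it.

Fix a bag. Call a node *inside* if it is assigned to this bag or to a descendant, and *outside* otherwise. Split $C=C_{in}+C_{out}$ accordingly. Let $z$ range over the $d\le2^{w+1}$ assignments to the bag that have positive probability. Given $z$, the inside and outside nodes are independent.

Let $A$ be a set of inside questions, with answers $a$, and let $A'$ be a set of outside questions, with answers $a'$. Define the distribution $\sigma(a)=\frac1d\sum_zP(a\mid z)$, and put
$$x_z=\frac{P(a\mid z)}{d\,\sigma(a)},\qquad\xi_{jz}=x_z\,E[u_j(C_{in})\mid a,z],$$
$$y_z=P(z\mid a'),\qquad\zeta_{jz}=y_z\,E[v_j(C_{out})\mid a',z].$$
A product is 0 when its first factor is 0. Both $x$ and $y$ are probability vectors.

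Let $D=\langle x,y\rangle$ and $M=\langle\xi,\zeta\rangle$. Then $P(a,a')=d\,\sigma(a)P(a')D$ and $E[h(C)\mid a,a']=M/D$. In particular $|M|\le2D$, and
$$V(A\cup A')=d\cdot E\big[D\,\psi(M/D)\big].\tag{3}$$
Here $a\sim\sigma$ and $a'\sim P$ are independent, and terms with $D=0$ are 0.

*Signatures.* Let $L\ge\log n$ be an integer, chosen below. Round each $x_z$ up to the nearest element $\hat x_z$ of $\{1,\frac12,\dots,2^{-L}\}$, and let $\hat D=\langle\hat x,y\rangle$. Then $\max(D,2^{-L})\le\hat D\le2D+2^{-L}$. We replace $1/D$ by
$$\Gamma=\frac1{\hat D}\sum_{l=0}^{L-1}\Big(1-\frac D{\hat D}\Big)^l.$$
Since $D\Gamma=1-(1-D/\hat D)^L$, we have $|M\Gamma|\le2$ and
$$\big|D\psi(M/D)-D\psi(M\Gamma)\big|\le2\kappa'D\,(1-D/\hat D)^L\le2\kappa'(2/3)^L.\tag{4}$$
The last step holds because either $D\le2^{-L}$ or $D/\hat D\ge1/3$.

For fixed $\hat x$ and $a'$, the expression $D\psi(M\Gamma)$ is a polynomial of degree at most $\kappa L+1$ in $x$ and at most $\kappa$ in $\xi$. The absolute values of the coefficients of $D$, $M$ and $\Gamma$ sum to at most $1$, $2S$ and $L2^L(1+2^L)^L$ respectively. So those of $D\psi(M\Gamma)$ sum to at most some $B=2^{O(L^2)}$.

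The *signature* of $A$ is the list of numbers
$$E_{a\sim\sigma}\big[\mathbf 1[\hat x=\chi]\cdot\nu(x,\xi)\big],$$
one for each rounded vector $\chi$ and each monomial $\nu$ within these degree bounds. It does not depend on $A'$. Its entries lie in $[-1,1]$, and their number is
$$K\le(L+1)^d(\kappa L+2)^d(2qd+1)^\kappa.$$

Suppose the signatures of two inside sets $A$ and $\tilde A$ differ by at most $3\tau$ in each entry. By (3) and (4), for every outside set $A'$,
$$|V(A\cup A')-V(\tilde A\cup A')|\le d\big(4\kappa'(2/3)^L+3\tau(L+1)^dB\big)\le\epsilon/n',\tag{5}$$
on choosing $L=O(\log n)$ and then $\tau=2^{-O(L^2+2^w\log L)}$. With these choices $K=(\log n)^{O(2^w)}$.

Signatures can be estimated by sampling. Draw $z$ uniformly, and then draw $a$ given $z$. Junction-tree inference, carrying a running count, gives all the probabilities $P(a,C_{in}=c\mid z')$ in time $s^{O(1)}2^{O(w)}$. These determine $x$, $\hat x$ and $\xi$. Cosines and random draws need only accuracy $\tau^{O(1)}$. So $O(\tau^{-2}\log(K/p))$ samples estimate every entry within $\tau$, except with probability $p$.

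*The algorithm.* Process the bags from the leaves upward, keeping a list of inside sets for each. The *candidates* at a bag are the unions of one kept set from each child with any subset of the questions assigned to the bag. Estimate the signature of each candidate within $\tau$, and round its entries down to multiples of $\tau$. For each rounded signature, keep one cheapest candidate. At the root, estimate $EU$ within $\epsilon$ for each kept feasible set, by simulation with exact inference, and return the best.

Each list has at most $O(1/\tau)^K=\exp((\log n)^{O(2^w)})$ members. This gives the stated running time, including enough samples to make all the estimates accurate with probability at least $0.9$.

Assume they are accurate. We claim that, at a bag whose subtree has $t$ bags, every inside set $A$ has a kept set $\tilde A$ of no greater cost such that
$$|V(A\cup A')-V(\tilde A\cup A')|\le t\epsilon/n'\quad\text{for all outside sets }A'.$$
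To see this, use induction to replace the part of $A$ in each child's subtree, one child at a time. All other questions are outside for that child, so the inductive claim applies. The result is a candidate. Replacing it by the kept set with the same rounded signature adds an error of at most $\epsilon/n'$, by (5).

Apply the claim at the root to an optimal set. Some kept feasible set then has $EU\ge OPT_{par}-5\epsilon$, and the final selection loses at most $2\epsilon$ more. □

Since $OPT_{par}\ge\frac12$, an additive scheme is also a multiplicative one.

**Corollary 6.** *At constant treewidth, written exams have a randomized quasi-polynomial approximation scheme. At treewidth*
$$w\le\log\log n-\log\log\log n-\omega(1),$$
*no constant factor greater than 1 is NP-hard to achieve, unless every problem in NP has a randomized algorithm running in time $2^{s^{o(1)}}$ on inputs of length $s$.*

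*Proof.* The first statement is immediate. In the second case $2^w\log\log n=o(\log n)$, so $(\log n)^{O(2^w)}=n^{o(1)}$. □

## 5. Moving to Oral Exams

The proof of Theorem 5 smooths the one decision that depends on the answers. An oral examiner makes many such decisions, and each can be sensitive to a tiny change in her posterior. We use this sensitivity to compare two indices through a variable with only four values.

### A Narrow Game

Consider a 3CNF $\varphi$ whose variables are ordered, each marked *existential* or *random*. A random variable is set by a fair coin. A strategy sets each existential variable as a function of the earlier variables. It is PSPACE-hard to distinguish the following cases:

- *Yes:* some strategy satisfies $\varphi$ with probability 1.
- *No:* every strategy satisfies $\varphi$ with probability at most $1/2$.

Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir 1992). Encode the verifier's final test as a 3CNF, with its auxiliary variables existential and last.

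Build the pads and a probe for $\varphi$ as in Section 4, now with $Z\in\{1,2,3,4\}$. Let the four products $\alpha_z(i)\gamma_z(j)$ be $1$, $2i\lambda(j)$, $i^2$ and $\lambda(j)^2$. Then $W$ is polynomial in $N$ and $m$, and
$$P(Z\le2,I=i,J=j)-P(Z\ge3,I=i,J=j)=\frac{1-(i-\lambda(j))^2}W.\tag{6}$$

The game has $T=2(N+m)+1$ rounds, in four phases.

1. For each variable in order, one of its literals is selected: by the player if the variable is existential, and by a fair coin otherwise. The player sees the selected literal and its pad.
2. For each clause, the player selects an occurrence and sees its pad.
3. The player sees the flags, one per round, and so learns $I$ and $J$.
4. The player either *hedges* or *bets* a bit $v$. A hedge wins if a fresh hidden coin shows 1. A bet wins if $Z\le2$ and $v=P_I\oplus Q_J$.

An examiner may open menus in any order, so we need to make her respect the order of the rounds. Let $\pi_1=0$, and let $\pi_2,\dots,\pi_T$ be independent uniform bits, the *passwords*. Split the gadget's secret $y$ into *pieces* $y_1,\dots,y_T$, uniform subject to having XOR $y$.

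Menu $t$ has an option for each pair consisting of a move in round $t$ and a bit. A round without a choice has one move, so there are at most six options. If the bit differs from $\pi_t$, the message is a special blank symbol. Otherwise, for $t<T$, the message contains $y_t$, $\pi_{t+1}$, and what the game shows after that move. For $t=T$ it contains $y_T$ if the move wins, and is blank if the move loses.

Place each menu at the site that its round concerns. The rounds sweep the path twice, so the passwords and the running XOR of the pieces add $O(1)$ wires at each site. The gadget therefore has constant load.

An examiner *unlocks* the gadget if she opens a nonblank option in every menu. She *wins* it if she unlocks it without doubling any of its menus. Put
$$p_0=\frac12+\frac{m-\frac12}{2W},\qquad p_1=\frac12+\frac m{2W}.$$

**Lemma 7.** *In the Yes case, a $0$-lax examiner whose choices ignore the pieces wins the gadget with probability $p_1$. In the No case, no examiner wins it with probability above $p_0$, even if she is told the pieces in advance.*

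*Proof.* First consider the game. Let $\mathcal I$ and $\mathcal J$ be the selected literals and occurrences. Everything seen in the first two phases is independent of $(Z,I,J)$.

If $I\notin\mathcal I$ or $J\notin\mathcal J$, then $P_I\oplus Q_J$ is uniform given the player's view, and a bet is no better than a hedge. Otherwise the best bet wins with probability $P(Z\le2\mid I,J)$. By (6), this exceeds $1/2$ exactly when $I=\lambda(J)$, and each such pair adds $1/(2W)$ to the overall winning probability. With an optimal last move, the player thus wins with probability
$$\frac12+\frac{E\,\big|\{j\in\mathcal J:\lambda(j)\in\mathcal I\}\big|}{2W}.$$

In the Yes case she can make the expectation equal to $m$. In the No case the pads are independent of the coins and serve only as private randomness. So $\mathcal I$ falsifies a clause with probability at least $1/2$, and the expectation is at most $m-\frac12$.

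An examiner can play the game by opening the menus in order with the correct passwords. This proves the first claim.

For the second claim, fix the pieces and a deterministic examiner. Suppose she has opened exactly the menus $1,\dots,t$, in order and with correct passwords, where $0\le t<T$, and now departs from this pattern. If she stops, doubles a menu, or uses the wrong password in menu $t+1$, she cannot win. If she opens a menu beyond $t+1$, its password is uniform given her view, so she wins with conditional probability at most $1/2$.

Continuing in order and then hedging wins with conditional probability exactly $1/2$. We may therefore assume that she never departs from the pattern. She is then a player of the game, with the passwords as additional private randomness. □

### Complexity

It remains to show that interleaving the copies of the gadget does not help the examiner.

**Theorem 8.** *There is an absolute constant $w_0$ with the following property. For every $\theta\in(0,1)$ there is $\delta>0$ such that, on instances with unit costs and treewidth at most $w_0$, it is PSPACE-hard to distinguish*
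$$OPT_{seq}\ge1-2^{-n^\delta}\qquad\text{from}\qquad OPT_{seq}\le\tfrac12+2^{-n^\delta}.$$

*Proof.* Let $k=(N+m)^2$. Form the amplified system of the gadget above, and apply Lemma 2. This takes polynomial time, since $p_1-p_0=1/(4W)$. The treewidth is bounded by an absolute constant, and $n^\delta\le k-1$ for a suitable $\delta>0$.

In the Yes case, play the copies one after another. Each is won independently with probability $p_1$, and winning a copy reveals its share. By (1) and Lemma 2(a), $OPT_{seq}\ge1-2^{1-k}$.

In the No case, consider a $k$-lax sequential examiner, whom we may take to be deterministic.

First we show that she learns nothing about $Y$ unless the unlocked copies satisfy $f^*$. Fix a transcript. Its probability given the shares is a product of one factor per copy. In a copy that is not unlocked, the messages contain only a proper subset of the pieces. Such a subset is uniform whatever the share is, and the rest of the copy is independent of the pieces and the share. That copy's factor therefore does not depend on its share. So the likelihood of the transcript depends only on the shares of the copies it unlocks. If these copies do not satisfy $f^*$, their shares are independent of $Y$, and the posterior of $Y$ is uniform.

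Next fix any $k$ blocks, and let $f'$ be the AND of their formulas. We show that the copies she wins satisfy $f'$ with probability at most $16^{-k}$. Condition on all the pieces. The copies are then independent, and they remain so given any partial transcript.

Let $v_i$ be the largest probability with which copy $i$ can still be won, given the history in that copy. Opening an option in copy $i$ changes only $v_i$, and by the definition of $v_i$ it does not increase $v_i$ in expectation. Since $f'$ is multilinear and nondecreasing, $f'(v_1,v_2,\dots)$ is a supermartingale. By Lemma 7 it starts at no more than $f(p_0)^k\le16^{-k}$. It ends at 1 whenever the copies won satisfy $f'$, because $v_i=1$ for those copies. This proves the bound.

Finally, suppose the unlocked copies satisfy $f^*$. At least $k$ blocks contain no doubled menu, and in those blocks every unlocked copy is won. By a union bound over sets of $k$ blocks, this event has probability at most $\binom{2k}k16^{-k}\le4^{-k}$. Her advantage is therefore at most $4^{-k}$, and Lemma 2(b) gives $OPT_{seq}\le\frac12+2^{-k}$. □

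The optimum can be computed in polynomial space by depth-first backward induction, so this gap problem is PSPACE-complete. Moreover, a polynomial-time oral examiner with any constant ratio below 2 on these instances would imply PSPACE = BPP, since we could separate the two cases by simulating her.

## 6. Summary

We have shown that the factor-2 barrier of Munie and Shoham survives when the treewidth is reduced from $n^{\Omega(1)}$ to $\log\log n$. For written exams this is the true threshold up to a factor $1+o(1)$, unless NP has randomized subexponential algorithms. For oral exams the barrier holds at constant treewidth, where it becomes PSPACE-hardness, although written exams on the same networks have a quasi-polynomial approximation scheme.

Our two bounds for written exams leave an additive window of about $\log\log\log n$. We have not tried to minimize $w_0$. Like the original inapproximability theorem, our hardness results do not cover $\theta=1$.
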